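\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\SR}{{\sf SR}}
\newcommand{\AR}{{\sf AR}}
\newcommand{\normal}{{\sf N}}
\newcommand{\de}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ts}{\widetilde{s}}
\newcommand{\tl}{\widetilde{t}}
\newcommand{\tphi}{\widetilde{\varphi}}
\newcommand{\Flin}{F_{\rm lin}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
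\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Precise Limits of Adversarially Robust Linear Regression\\ with Finite Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high-dimensional linear regression, the tradeoff between standard and adversarial risk is known precisely for particular training algorithms, and for linear predictors chosen with full knowledge of the distribution. Neither says what a finite sample makes possible. We determine the exact asymptotic tradeoff over \emph{all} learning algorithms and \emph{all} measurable predictors when the numbers of labeled and unlabeled examples are proportional to the dimension. The features are Gaussian with an unknown covariance of general spectrum, and the signal may be aligned with that covariance. The optimal tradeoff is attained by a procedure that needs no model parameters: project onto a Krylov subspace of the data, then train adversarially inside it on a vanishing fraction of the labels. We obtain an exact exchange rate between the number of labels and their noise level. We also show that linear predictors are always strictly suboptimal under attack, and that in the isotropic model the usual mini-max estimator is strictly suboptimal even among linear predictors. With no attack, the result gives the Bayes risk of linear regression with unknown covariance under a general source condition.
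\end{abstract}

{\bf keywords.} Adversarial Robustness, Information-theoretic Limits, Unlabeled Data, Random Matrices, Linear Regression

\section{Introduction}

Small, deliberately chosen changes to an input can ruin the prediction of an otherwise accurate model \cite{SZS14}. Adversarial training reduces this sensitivity \cite{MMS18}, usually at some cost in accuracy on clean inputs \cite{TSE19}. The cost depends on the data at hand, and even unlabeled examples can lower it \cite{CRS19,RXY20}. An observed tradeoff thus has three possible sources: the distribution, the shortage of data, and the training method.

Javanmard, Soltanolkotabi and Hassani \cite{JSH20} asked for the fundamental tradeoff with both finite and infinite data, and for an algorithm that achieves it. For linear regression with isotropic Gaussian features they computed two curves. The first is the Pareto curve of linear predictors when the distribution is known. The second is the curve traced by mini-max adversarial training when the sample size $n$ is proportional to the dimension $p$. The two meet as $n/p\to\infty$. At finite $n/p$ there is a gap, and their analysis does not say how much of it another algorithm could remove. Later work has treated other algorithms, general covariances and minimax rates (see Section \ref{related}), but to our knowledge the following has remained open.

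\begin{quote}
\textit{Given labeled and unlabeled samples of size comparable to the dimension, exactly which pairs of standard and adversarial risk can a learner reach, and by what procedure?}
\end{quote}

We answer this for Gaussian features with unknown covariance. The main difficulty is the lower bound. The covariance cannot be estimated consistently in this regime, its posterior is a Gibbs measure on the orthogonal group, and the labels carry information about it. The predictive law of a test point is a mixture of very different Gaussians, and we must rule out every nonlinear way of exploiting that mixture.

\medskip
\noindent\textbf{Contributions.} The model is set up in Section \ref{secform}.
\begin{itemize}[leftmargin=*]
\item In Section \ref{sec31} we find the exact limiting tradeoff over all algorithms and all measurable predictors. It equals the population tradeoff of an explicit Gaussian model, specified by mixed moments of the population and sample covariances and by one scalar equation.
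\item In Section \ref{sec32} we give a two-stage procedure that attains it. The procedure is not told the spectrum, the alignment of the signal or the noise level. At any fixed accuracy its cost is linear in the size of the data.
\item In Section \ref{sec33} we quantify the effect of the size and quality of the data. A partly labeled sample is equivalent to a fully labeled one with a specific larger noise variance. For isotropic signals we give the tradeoff of linear predictors in closed form.
\item In Section \ref{sec34} we revisit the two curves of \cite{JSH20}. Nonlinear predictors strictly improve on linear ones, although the labels follow a linear model. At every finite $n/p$, mini-max training also falls strictly short of the best linear learner, unless that learner is the zero predictor.
\end{itemize}

\section{Problem formulation}\label{secform}

Write $|\cdot|$ for the Euclidean norm and fix an attack radius $\eps\ge0$. A predictor is any Borel function $f:\R^p\to\R$. We evaluate it on a fresh pair $(x,y)$ in two ways.

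\medskip
\noindent{\bf Standard risk.} $\SR(f):=\E_{x,y}\,(y-f(x))^2$.

\medskip
\noindent{\bf Adversarial risk.} $\AR(f):=\E_{x,y}\sup_{|\Delta|\le\eps}(y-f(x+\Delta))^2$.

\medskip
The supremum is universally measurable, so the expectation is defined. Both risks are convex in $f$. The attainable tradeoff is therefore determined by the optimal values of
\[
J_\lambda(f):=\lambda\,\SR(f)+\AR(f),\qquad \lambda\ge0 .
\]

\begin{definition}[Regression with unknown covariance]\label{model}
Let $\Lambda$ be a diagonal matrix with entries in $[1/C_0,C_0]$, let $s$ be a positive continuous function on this interval, and let $\sigma>0$. Draw
\[
\Sigma=U\Lambda U^T\ \text{ with $U$ Haar orthogonal},\qquad \theta\,|\,\Sigma\sim\normal(0,s(\Sigma)/p).
\]
Given $(\Sigma,\theta)$, examples are i.i.d.\ with $x\sim\normal(0,\Sigma)$ and $y=\ip{\theta}{x}+\sigma w$, where $w\sim\normal(0,1)$ is independent of $x$. The data $\cD$ consist of $N$ feature vectors and the labels of the first $n\le N$ of them. A \emph{learner} is any measurable, possibly randomized, rule that maps $\cD$ to a predictor $\widehat f$. It may depend on $\Lambda,s,\sigma$. It is \emph{linear} if its output always has the form $x\mapsto\ip{\beta}{x}$.
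\end{definition}

The function $s$ is the source condition of \cite{RMR21}. It says how the signal is spread over directions of large and small variance. The choice $\Lambda=I$, $s\equiv V^2$, $N=n$ is the model of \cite{JSH20} with a random signal and with labels divided by $\sqrt p$.

\medskip
\noindent{\bf Asymptotic regime.} We let $p\to\infty$ with $C_0,s,\sigma,\eps,\lambda$ fixed. We assume that $n/p\to\delta\in(0,\infty)$, that $N/p\to\psi\in[\delta,\infty)$, and that the empirical distribution of the entries of $\Lambda$ converges weakly to some $\mu$. Both $\delta$ and $\psi$ may be smaller than one.

Let $X\in\R^{N\times p}$ hold all the feature vectors and $X_L$ the labeled ones. We set
\[
S=\frac{X^TX}{N},\qquad T=\frac{X_L^TX_L}{n},\qquad b=\frac1n\sum_{i\le n}y_ix_i,\qquad \sigma_y^2=\sigma^2+\int t\,s(t)\de\mu(t).
\]

\section{Main Results}

\subsection{Fundamental tradeoffs with finite data}\label{sec31}

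\noindent\textbf{Spectral quantities.} Write $\ntr(\cdot)$ for the limit of $p^{-1}\tr(\cdot)$, and let $\rho$ be the limiting spectral law of $S$. For continuous $\varphi$, define $\tphi$ by
\begin{equation}\label{tilde}
\ntr\big(h(S)\varphi(\Sigma)\big)=\int h\,\tphi\de\rho\qquad\text{for all polynomials }h .
\end{equation}
Thus $\tphi(u)$ is the average of $\varphi(\Sigma)$ along sample eigenvectors with eigenvalue $u$. We write $\tl$ when $\varphi(t)=t$.

These objects are known explicitly. Let $m(z)$ be the solution in the upper half plane of $z=-1/m+\psi^{-1}\int t(1+tm)^{-1}\de\mu(t)$. It extends continuously to $(0,\infty)$, where $\rho$ has density $\psi\,{\rm Im}\,m/\pi$ \cite{SC95}. If $\psi<1$, then $\rho$ also has an isolated atom at zero. Ledoit and P\'ech\'e \cite{LP11} proved that $\ntr(\varphi(\Sigma)(S-z)^{-1})=-\int\varphi(t)[z(1+tm(z))]^{-1}\de\mu(t)$. By Stieltjes inversion,
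\begin{equation}\label{LP}
\tphi(u)=\int\frac{t\,\varphi(t)}{\psi u\,|1+tm(u)|^2}\de\mu(t)\qquad\text{when }u>0\text{ and }{\rm Im}\,m(u)>0 .
\end{equation}
We take $\tphi$ constant near the atom, if there is one, and equal to $\min\varphi$ at the remaining points. Then $\tphi$ lies between $\min\varphi$ and $\max\varphi$ and is continuous $\rho$-almost everywhere.

\medskip
\noindent\textbf{Effective noise.} Let $\tau$ be the unique solution in $[\sigma^2,\infty)$ of
\begin{equation}\label{tau}
\tau\Big(\delta-\int q\de\rho\Big)=\sigma^2\Big(\psi-\int q\de\rho\Big),\qquad\text{where}\quad q(u)=\frac{\psi u\,\ts(u)}{\psi u\,\ts(u)+\tau}.
\end{equation}
Existence and uniqueness are checked in Section \ref{step2}. Without unlabeled data, $\tau=\sigma^2$.

\medskip
\noindent\textbf{The limiting Gaussian model.} For $1\le i,j\le k$ put
\begin{equation}\label{ABc}
\begin{aligned}
A_{ij}&=\ntr\big(s(\Sigma)S^{i+j}\big)+\frac{\tau}{\psi}\,\ntr\big(S^{i+j-1}\big),\\
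B_{ij}&=\ntr\big(s(\Sigma)S^i\Sigma S^j\big)+\frac{\tau}{\psi}\,\ntr\big(\Sigma S^{i+j-1}\big),\qquad
c_i=\ntr\big(s(\Sigma)\Sigma S^i\big).
\end{aligned}
\end{equation}
By Wick's formula, each trace here is a polynomial in $1/\psi$ and finitely many of the moments $\int t^l\de\mu$ and $\int t^ls\de\mu$. Let ${\sf G}_k$ be the model in which $(z,y)\in\R^k\times\R$ is centered Gaussian with ${\rm Cov}(z)=B$, ${\rm Cov}(z,y)=c$ and ${\rm Var}(y)=\sigma_y^2$, and the attack on $z$ ranges over an ellipsoid of shape $A$. Its optimal value is
\begin{equation}\label{Fk}
F_k(\lambda)=\inf_{g:\R^k\to\R}\ \E\Big[\lambda\,(y-g(z))^2+\sup_{|\Delta|\le\eps}\big(y-g(z+A^{1/2}\Delta)\big)^2\Big].
\end{equation}
This convex problem does not involve $p$. Since $g$ may ignore its last argument, $F_k(\lambda)$ decreases to a limit $F(\lambda)$. Define $\Flin(\lambda)$ in the same way with $g$ restricted to linear functions.

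\begin{theorem}\label{main}
For every $\eps\ge0$ and $\lambda\ge0$,
\[
\lim_{p\to\infty}\ \inf_{\text{\rm learners}}\E J_\lambda(\widehat f)=F(\lambda),\qquad
\lim_{p\to\infty}\ \inf_{\text{\rm linear learners}}\E J_\lambda(\widehat f)=\Flin(\lambda).
\]
\end{theorem}

The lower bounds are proved in Section \ref{lowerpf} and the upper bounds in Section \ref{algpf}. We do not have a closed form for $F$ when $\eps>0$. Closed forms for $\Flin$, and a one-dimensional form of $F$ for isotropic features, are given in Section \ref{sec33}.

Taking $\eps=0$ shows that the Bayes standard risk converges to $\sigma_y^2-\lim_k c^TB^{-1}c$. For constant $s$ this is the familiar risk of optimally tuned ridge regression. For general $s$ we believe that this special case is also new.

\subsection{An algorithm that attains the tradeoff}\label{sec32}

Fix an integer $k$ and set aside $\lceil\sqrt p\rceil$ labeled examples.
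\begin{enumerate}[label=(\roman*)]
\item Compute $S,T,b$ from the remaining data. For each product $W$ of at most $k$ factors from $\{S,T\}$, including the empty product, form the feature $z_W(x)=\ip{Wb}{x}$.
\item Consider the predictors $x\mapsto g((z_W(x))_W)$ with $g$ bounded by $k$ and $k$-Lipschitz. Let $\widehat f_k$ minimize, to within $1/k$, the empirical version of $J_\lambda$ on the examples set aside.
\end{enumerate}
Without unlabeled data $S=T$, and stage (i) builds the Krylov space of partial least squares \cite{Hel88}. Stage (ii) is adversarial training in a dimension that does not grow with $p$. For fixed $k$, it suffices to search a finite set of functions $g$ whose size does not depend on $p$, and the procedure takes $O(Np)$ arithmetic operations. We make no claim about the dependence on $k$.

\begin{theorem}\label{alg}
For every $\eps\ge0$ and $\lambda\ge0$, we have $\displaystyle\lim_{k\to\infty}\limsup_{p\to\infty}\E J_\lambda(\widehat f_k)=F(\lambda)$.
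\end{theorem}

The procedure is rotation equivariant, so its expected risk is the same for every $U$. Hence $F(\lambda)$ is also the limiting minimax value when $U$ is fixed and unknown. Stage (i) uses neither $\eps$ nor $\lambda$. One set of features, learned with no adversary, serves the whole tradeoff at every radius.

\subsection{The role of the size and quality of the data}\label{sec33}

The number of labels enters \eqref{ABc} only through $\tau$. Moreover, \eqref{ABc} is what one obtains from $N$ labeled examples with noise variance $\tau$. Equation \eqref{tau} is therefore an exchange rate: \emph{$n$ labels of noise variance $\sigma^2$ on $N$ feature vectors are worth exactly as much as $N$ labels of noise variance $\tau$}, with the test distribution unchanged. The rate is the same for all $\eps$ and $\lambda$.

For isotropic signals the formulas simplify. The next result is proved in Section \ref{corpf}.

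\begin{corollary}\label{cor}
Let $s\equiv V^2$. For $\gamma\in[0,\infty]$ define
\[
{\sf R}_\gamma=\sigma_y^2-V^2\int\frac{\tl^{\,2}(\tl+2\gamma)}{(\tl+\gamma)^2}\,q\de\rho,\qquad
{\sf L}_\gamma=V^2\int\frac{\tl^{\,2}}{(\tl+\gamma)^2}\,q\de\rho .
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Flin(\lambda)=\min_\gamma\big\{(1+\lambda){\sf R}_\gamma+\eps^2{\sf L}_\gamma+2\eps\sqrt{(2/\pi)\,{\sf R}_\gamma{\sf L}_\gamma}\,\big\}$.
\item The best standard risk ${\sf R}_0$ does not depend on $\psi$. For $0<\gamma<\infty$ let $\varphi(t)=t^2/(t+\gamma)$. Then ${\sf R}_\gamma+\gamma{\sf L}_\gamma$ exceeds the limiting minimum of $\E[\SR+\gamma|\beta|^2]$ over linear learners that are told $\Sigma$ by
\[
V^2\int\big(\tphi-\varphi(\tl\,)\big)\,q\de\rho .
\]
This gap is positive unless $\mu$ is a point mass, and it is $O(1/\psi)$ as $\psi\to\infty$.
\item If $\Sigma=I$, then $F(\lambda)$ is the optimal value of $J_\lambda$ in the one-dimensional model
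\[
y=\sqrt{V^2-e}\;x+\sqrt{\sigma^2+e}\;w,\qquad \frac1e=\frac1{V^2}+\frac{\delta}{\sigma^2+e},\quad e>0,
\]
where $x,w$ are independent standard normals.
\end{enumerate}
\end{corollary}

So for an isotropic signal, unlabeled data cannot improve the best standard risk. They do improve the exchange between the risk and the norm of a linear predictor, and that exchange governs its robustness. Part (b) gives the size of the effect as a Jensen gap.

\subsection{The limits of linear models and of mini-max training}\label{sec34}

The last two results are proved in Section \ref{proppf}.

\begin{propo}\label{nonlin}
If $\eps>0$, then $F(\lambda)<\Flin(\lambda)$ for every $\lambda\ge0$.
\end{propo}

The proof lowers both risks at once, by making large predictions slightly larger. It also applies when the distribution is known. The Pareto curve of \cite{JSH20}, which is exact for linear predictors, is thus not a limit for general predictors.

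Next consider the estimator analyzed in \cite{JSH20}, with any training radius $\eps_0>0$:
\begin{equation}\label{AT}
\beta^{\eps_0}\in\arg\min_{\beta}\ \frac1{2n}\sum_{i\le n}\max_{|\Delta_i|\le\eps_0}\big(y_i-\ip{\beta}{x_i+\Delta_i}\big)^2 .
\end{equation}

\begin{propo}\label{subopt}
Let $\Sigma=I$ and $s\equiv V^2$, and suppose that $\Flin(\lambda)<(1+\lambda)\sigma_y^2$, so that the zero predictor is not the best linear one. Then for every finite $\delta$ and every fixed $\eps_0>0$,
\[
\liminf_{p\to\infty}\E J_\lambda\big(\ip{\beta^{\eps_0}}{\cdot}\big)>\Flin(\lambda).
\]
\end{propo}

Part of the gap between the two curves of \cite{JSH20} is therefore caused by the algorithm. We do not estimate the size of the gaps in these two propositions.

\section{Further Related Work}\label{related}

Exact high-dimensional analyses of adversarial training have been extended to random features \cite{HJ24} and to the dynamics of stochastic gradient descent \cite{Sab26}. They describe particular algorithms. Population tradeoffs of linear predictors under general covariance are studied in \cite{XZC21,MJR21,DS23}. Closest to our question is the work of Xing, Zhang and Cheng \cite{XZC21}. They identify the family $(\Sigma+\gamma I)^{-1}\Sigma\theta$ of robust linear predictors, propose a two-stage plug-in estimator that can use unlabeled data, and study its minimax rate. Scetbon and Dohmatob \cite{SD23} also analyze two-stage estimators. Theorem \ref{main} gives exact values where consistent estimation is impossible, and it does not restrict the form of the predictor.

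For general predictors, Bahmani \cite{Bah24} proves population lower bounds on the tradeoff, and Peng and Yang \cite{PY25} obtain nonparametric minimax rates. For two Gaussian classes with a common covariance, a linear classifier is optimal under attack \cite{BCM19}. Proposition \ref{nonlin} shows that regression behaves differently. Mousavi-Hosseini, Javanmard and Erdogdu \cite{MJE25} show that in multi-index models one can learn features by standard training and then fit the last layer robustly, because independent orthogonal coordinates do not help against an $\ell_2$ attack. Our algorithm and the last step of our lower bound use the same principle. Here the relevant subspace depends on the data, and the independence has to be proved under the posterior.

Without an adversary, the optimality and risk of ridge regression for isotropic signals are treated in \cite{Dic16,DW18}. For aligned signals, \cite{RMR21,WX20} analyze ridge and weighted ridge estimators. Among our tools, integration by parts for Haar measure is standard in random matrix theory \cite{PV00}. The resolvent limit derived in Lemma \ref{qlem} is an instance of free subordination, and is known for orthogonal sketches \cite{LPJ24}.

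\section{Sketch and roadmap of the proof}

\noindent\textbf{Step I: Posterior means (Section \ref{step1}).}
The posterior of $\Sigma$ is almost invariant under rotations that mix sample eigenvectors with nearby eigenvalues. An exact identity shows that the posterior mean of $\Sigma^{-1}$ is monotone along the sample spectrum, and so the total error in this invariance is a telescoping sum. We deduce that the posterior means of $\theta$ and of $\varphi(\Sigma)v$, for $v$ in the Krylov space, lie asymptotically in the Krylov space. No local spectral law is needed.

\medskip
\noindent\textbf{Step II: The limiting model (Section \ref{step2}).}
We compute inner products in the relevant part of the Krylov space. This gives \eqref{tau} and \eqref{ABc}.

\medskip
\noindent\textbf{Step III: The predictive law (Section \ref{step3}).}
The score of the predictive density of a test pair is a posterior mean given $n+1$ labeled examples. Step I and exchangeability show that it is asymptotically linear in Krylov directions. The Gaussian log-Sobolev inequality converts this into a statement in total variation: finitely many Krylov features and the label are nearly Gaussian, and nearly independent of all other coordinates.

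\medskip
\noindent\textbf{Step IV: Completing the proofs (Sections \ref{lowerpf}--\ref{proppf}).}
Freezing the other coordinates turns any predictor into a predictor for ${\sf G}_k$, which gives the lower bound. The upper bound is a law of large numbers in fixed dimension.

\section{Proofs}

\subsection{Notations and standard facts}

Let $M=\Sigma^{-1}$, and let $\cG$ be the $\sigma$-field generated by $\cD$ and $\theta$. Constants $C$ do not depend on $p$. The variable $\|S\|+\|T\|+|\theta|+|b|$ has bounded moments of every order, and it exceeds a suitable constant $C_1$ with probability tending to zero. A \emph{word} is a fixed product of factors $S$, $T$ and continuous functions of $\Sigma$. The normalized trace of a word converges to a constant in $L^r$ for every $r<\infty$. This is the asymptotic freeness of independent Wishart matrices and deterministic matrices (see \cite{MS17}), combined with Gaussian concentration.

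A \emph{word vector} is a fixed linear combination of vectors $W\theta$ and $Wb$, with $W$ a word. Given $(\Sigma,X)$, word vectors are jointly centered Gaussian, with covariances bounded by a polynomial in $\|S\|$ times $I/p$. Hence the inner product of two word vectors converges to a constant in every $L^r$. Also, for a word vector $v$ and any matrix $K$ determined by $(\Sigma,X)$,
\begin{equation}\label{iso}
\E\big[\,|Kv|^{2r}\,\big|\,\Sigma,X\big]^{1/r}\le C_{v,r}\,\|K\|_F^2/p\qquad\text{on }\{\|S\|\le C_1\}.
\end{equation}

We work with sequences, indexed by $p$, of random vectors or scalars whose norms have bounded moments of every order. We give them the seminorm $\limsup_p(\E|v|^2)^{1/2}$, and write $v\simeq v'$ if $v-v'$ has seminorm zero. Conditional expectations are contractions for this seminorm. Let $\cH$ be the closure of the word vectors, modulo $\simeq$. For $v,v'\in\cH$, the inner product $\ip{v}{v'}$ converges in $L^1$ to a constant $\ip{v}{v'}_\cH$. This makes $\cH$ a Hilbert space. Indeed, a diagonal choice produces a limit for each Cauchy sequence, and the limit can be truncated because its length converges in $L^2$ to a constant.

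Call $h:[0,\infty)\to\R$ \emph{admissible} if it is bounded, Borel, and continuous $\rho$-almost everywhere. By \eqref{iso} and polynomial approximation in $L^2(\rho)$, the matrix $h(S)$ acts on $\cH$. If $h_j\to h$ boundedly in $L^2(\rho)$, then $h_j(S)v\to h(S)v$ for every $v\in\cH$. Formula \eqref{tilde} extends to admissible $h$. Define the closed subspaces
\[
\cK=\overline{\rm span}\{Wb:\ W\text{ a word in }S,T\},\qquad \Theta=\overline{\rm span}\{S^j\theta:\ j\ge0\}.
\]
Both are invariant under admissible functions of $S$. We represent elements of $\cK$ by $\cD$-measurable vectors, and elements of $\Theta$ by $\cG$-measurable vectors. Let $\Pi$ be the orthogonal projection of $\cH$ onto $\Theta$. It commutes with every $h(S)$.

\subsection{Posterior means}\label{step1}

\begin{lemma}\label{key}
Let $\Phi=\varphi(\Sigma)$ with $\varphi$ continuous. For every $v\in\cK+\Theta$,
\[
\E[\Phi v\,|\,\cG]\simeq\tphi(S)(v-\Pi v)+\Pi\Phi v .
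\]
\end{lemma}

\begin{proof}
Both sides are continuous in $v$. So we may assume that $v$ is a word vector built from $S,T,\theta,b$ alone.

\emph{Integration by parts.} The spectrum of $\Sigma$ is fixed. Hence the law of $U$ given $X$ has density proportional to $\exp(-\frac N2\tr SM)$ with respect to Haar measure. For vectors $e_i,e_j$ from an orthonormal family, let $K=e_ie_j^T-e_je_i^T$. Let $\partial_{ij}$ be the derivative at $t=0$ along $U\mapsto e^{tK}U$, so that $\partial_{ij}\Phi=K\Phi-\Phi K$. Put $\Gamma=SM-MS$ and $\Gamma_{ij}=e_i^T\Gamma e_j$. Then $\partial_{ij}\tr(SM)=2\Gamma_{ij}$. By the invariance of Haar measure, for $X$-measurable $e_i,e_j$ and every smooth function $\Psi$ of $U$,
\begin{equation}\label{ward}
\E[\partial_{ij}\Psi\,|\,X]=N\,\E[\Gamma_{ij}\Psi\,|\,X].
\end{equation}
Conditioning on $\cG$ multiplies the density by $\exp(-\frac p2\theta^Ts(\Sigma)^{-1}\theta)$. The rotation leaves this factor unchanged if $e_i,e_j\perp\theta$. So \eqref{ward} also holds given $\cG$, for $\cG$-measurable $e_i,e_j$ orthogonal to $\theta$.

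\emph{The matrix $\Gamma$ is small near the diagonal.} Take an eigenbasis of $S$, with eigenvalues $u_i$, and put $m_i=\E[M_{ii}|X]$. In this basis $\Gamma_{ij}=(u_i-u_j)M_{ij}$. The choice $\Psi=M_{ij}$ in \eqref{ward} gives
\begin{equation}\label{mono}
m_j-m_i=N(u_i-u_j)\,\E[M_{ij}^2\,|\,X].
\end{equation}
Thus $m_i$ is a nonincreasing function of $u_i$, with values in $[0,C_0]$, and
\[
N\,\E[\Gamma_{ij}^2\,|\,X]=(u_i-u_j)(m_j-m_i).
\]
Let $\eta$ be a small power of two. Let $I$ range over the finitely many intervals $[l\eta,(l+1)\eta)$ with $\rho(I)>0$. Let $P_I=\mathbf 1_I(S)$ have rank $r_I+1$, and put $\Gamma_I=P_I\Gamma P_I$. By monotonicity, the oscillations of $m_i$ over these intervals add up to at most $C_0$. Therefore
\begin{equation}\label{tele}
\sum_I\frac{N^2}{(r_I+1)^2}\,\E\big[\|\Gamma_I\|_F^2\,\big|\,X\big]\le C_0N\eta .
\end{equation}
We work on the event that $\|S\|\le C_1$ and $r_I\ge\rho(I)p/2$ for all $I$. It is determined by $X$ and has probability tending to one, so its complement does not affect $\simeq$. By \eqref{iso}, $\sum_IP_I\Phi v\simeq\Phi v$.

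\emph{An identity in each block.} Let $\theta_I=P_I\theta$ and $Q=Q_I=P_I-\theta_I\theta_I^T/|\theta_I|^2$. Take an orthonormal basis $e_1,\dots,e_r$ of the range of $Q$, where $r=r_I$. These vectors are orthogonal to $\theta$. Holding the $\cG$-measurable vector $v$ fixed, we compute
\[
\sum_{j\le r}\partial_{ij}\ip{e_j}{\Phi v}=(1-r)\ip{e_i}{\Phi v}-\ip{e_i}{\Phi Qv}+\tr(Q\Phi)\ip{e_i}{v}.
\]
Also $\sum_j\Gamma_{ij}\ip{e_j}{\Phi v}=\ip{e_i}{\Gamma Q\Phi v}$. So \eqref{ward}, given $\cG$, yields
\begin{equation}\label{block}
\E[Q\Phi v\,|\,\cG]=\E\Big[\frac{\tr(Q\Phi)}{r}\,Qv+\frac1r\,Q\Phi(v-Qv)-\frac Nr\,Q\Gamma Q\Phi v\;\Big|\;\cG\Big].
\end{equation}
The middle term is $\simeq0$. For the last term, put $\beta_I=\ip{\theta_I}{\Phi v}/|\theta_I|^2$. Then $Q\Phi v=P_I(\Phi v-\beta_I\theta)$, so
\[
|Q\Gamma Q\Phi v|\le|\Gamma_I\Phi v|+|\beta_I|\,|\Gamma_I\theta| .
\]
Given $(\Sigma,X)$, the Gaussian vector $\theta_I$ has covariance at least $(\min s)P_I/p$. Hence $\E[|\theta_I|^{-8}|\Sigma,X]\le C(p/r)^4$ for large $p$. Since $|\beta_I|\le|P_I\Phi v|/|\theta_I|$, the bound \eqref{iso} gives $\E[\beta_I^4|\Sigma,X]\le C$. Using \eqref{iso} again,
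\[
\E\big[|Q\Gamma Q\Phi v|^2\,\big|\,\Sigma,X\big]\le C\|\Gamma_I\|_F^2/p,
\]
with $C$ independent of $\eta$. Different blocks are orthogonal. By \eqref{tele}, the sum over $I$ of the last terms in \eqref{block} therefore has seminorm at most $C\sqrt\eta$.

\emph{Conclusion.} Let $\Pi_\eta$ be the projection of $\cH$ onto the span of the $\theta_I$. Let $\tphi_\eta$ be the step function that equals, on each $I$, the $\rho$-average of $\tphi$ over $I$. By \eqref{tilde}, the bounded variable $\tr(Q_I\Phi)/r_I$ converges in probability to this average. Inner products converge to constants, so
\[
\sum_I\frac{\tr(Q_I\Phi)}{r_I}\,Q_Iv\simeq\tphi_\eta(S)(v-\Pi_\eta v),\qquad \sum_I\beta_I\theta_I\simeq\Pi_\eta\Phi v .
\]
The right sides are $\cG$-measurable. As $P_I\Phi v=Q_I\Phi v+\beta_I\theta_I$, we find that $\E[\Phi v|\cG]$ is within $C\sqrt\eta$ of their sum. When $\eta\to0$, we have $\Pi_\eta\to\Pi$ strongly and $\tphi_\eta\to\tphi$ boundedly in $L^2(\rho)$. This proves the lemma.
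\end{proof}

From now on let
\[
\hth=\E[\theta\,|\,\cD],\qquad \kappa=\frac{n}{p\sigma^2},\qquad \Omega=\big(\ts(S)^{-1}+\kappa T\big)^{-1}.
\]
Let $\cK_0$ be the closure of $\{h(S)\hth:\ h\text{ admissible}\}$.

\begin{lemma}\label{means}
We have $\hth\simeq\kappa\Omega b$ and $\cK_0\subset\cK$. Moreover, for continuous $\varphi$ and $v\in\cK$,
\[
\E[\varphi(\Sigma)\theta\,|\,\cD]\in\cK_0,\qquad \E[\varphi(\Sigma)v\,|\,\cD]-\tphi(S)v\in\cK_0 .
\]
\end{lemma}

\begin{proof}
By \eqref{tilde}, $\ip{h(S)\theta}{s(\Sigma)^{-1}\theta}_\cH=\int h\de\rho=\ip{h(S)\theta}{\ts(S)^{-1}\theta}_\cH$. So Lemma \ref{key} with $v=\theta$ gives
\begin{equation}\label{prior}
\E[s(\Sigma)^{-1}\theta\,|\,\cG]\simeq\ts(S)^{-1}\theta .
\end{equation}
Gaussian conjugacy gives $(s(\Sigma)^{-1}+\kappa T)\,\E[\theta|\Sigma,\cD]=\kappa b$. Taking the expectation given $\cD$ and using \eqref{prior}, we get $\Omega^{-1}\hth\simeq\kappa b$. Since $\|\Omega\|\le\max s$, the first claim follows.

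When $\|T\|\le C_1$, the spectrum of $\Omega^{-1}$ lies in a fixed compact subset of $(0,\infty)$. So $\Omega$ is uniformly approximated by polynomials in $\ts(S)^{-1}$ and $T$. Hence $\hth\in\cK$ and $\cK_0\subset\cK$.

Finally, $\E[h(S)\theta|\cD]=h(S)\hth$, so conditioning on $\cD$ maps $\Theta$ into $\cK_0$. The last two claims follow by conditioning Lemma \ref{key} on $\cD$.
\end{proof}

Define $\cS v=\E[\Sigma v|\cD]$ for $v\in\cK$, and $\chi=\E[\Sigma\theta|\cD]$. By Lemma \ref{means}, $\cS$ maps $\cK$ to $\cK$ and $\cK_0$ to $\cK_0$, and $\chi\in\cK_0$. For $v,v'\in\cK$ we have $\ip{v}{\cS v'}_\cH=\ip{v}{\Sigma v'}_\cH$ and $\ip{v}{\chi}_\cH=\ip{v}{\Sigma\theta}_\cH$.

\subsection{Identification of the limiting model}\label{step2}

Equation \eqref{tau} can be written as
\begin{equation}\label{tau2}
\Big(1-\frac{\sigma^2}{\tau}\Big)\Big(1-\frac1\psi\int q\de\rho\Big)=1-\frac\delta\psi .
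\end{equation}
The second factor is positive, since $\rho((0,\infty))\le\psi$, $q(0)=0$ and $q<1$. It increases with $\tau$. So the left side increases strictly from $0$ to $1$ on $[\sigma^2,\infty)$, and there is exactly one solution.

\begin{lemma}\label{qlem}
For admissible $h$, we have $\ip{\hth}{h(S)\hth}_\cH=\ip{\hth}{h(S)\theta}_\cH=\int h\,\ts\,q\de\rho$.
\end{lemma}

\begin{proof}
The first equality is the tower property. The label noise has mean zero, and $\kappa\Omega T=I-\Omega\,\ts(S)^{-1}$. So Lemma \ref{means} and \eqref{prior} give
\[
\ip{\hth}{h(S)\theta}_\cH=\lim\E\ip{\theta-\Omega\,s(\Sigma)^{-1}\theta}{h(S)\theta}=\lim\frac1p\E\tr\big[h(S)(\ts(S)-\Omega)\big].
\]
Let $P$ be the projection onto the first $n$ coordinates of $\R^N$. Put $G=X\ts(S)X^T/p$ and $R=P(PGP+\sigma^2I)^{-1}P$. By Woodbury's identity, $\ts(S)-\Omega=\ts(S)X^TRX\ts(S)/p$. Work in an eigenbasis of $XX^T/N$, with eigenvalues $u_i$. There $G$ is diagonal with entries $G_i=(N/p)u_i\ts(u_i)$, and
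\begin{equation}\label{wood}
\tr\big[h(S)(\ts(S)-\Omega)\big]=\sum_{i\le N}h(u_i)\,\ts(u_i)\,G_i\,R_{ii}.
\end{equation}

Condition on $S$, with $\|S\|\le C_1$. The law of $X$ is invariant under rotations from the left, so we may treat $P$ as a uniformly random projection of rank $n$. Consequently, replacing $G$ by $OGO^T$ with $O$ orthogonal replaces $\E R$ by $O(\E R)O^T$. Differentiate this along rotations of the $(i,j)$ plane, using ${\rm d}R=-R({\rm d}G)R$. The $(i,j)$ entry gives
\[
\E[R_{ii}-R_{jj}]=(G_j-G_i)\,\E[R_{ii}R_{jj}+R_{ij}^2].
\]
Average over $j$. We have $\|R\|\le\sigma^{-2}$ and $\tr(RG)=n-\sigma^2\tr R$. Also $N^{-1}\tr R$ concentrates around its mean $g$, by concentration of measure on the orthogonal group, and $g$ is bounded away from zero. Hence, uniformly in $i$,
\[
\E R_{ii}=\frac1{G_i+\tau_p}+o(1),\qquad\text{where}\quad\tau_p=\sigma^2+\frac{1-n/N}{g}.
\]
Averaging over $i$ gives $\tau_pg=1-N^{-1}\sum_iG_i/(G_i+\tau_p)+o(1)$. So the bounded sequence $\tau_p$ solves \eqref{tau2} up to an error that vanishes in probability, and $\tau_p\to\tau$ in probability. Substituting in \eqref{wood} proves the lemma.
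\end{proof}

For $i\ge1$, let $h_i(u)=u^{i-1}\big(u+\tau/(\psi\ts(u))\big)$, cut off beyond the support of $\rho$ so that it is bounded. Put $v_i=h_i(S)\hth$.

\begin{lemma}\label{gram}
The $v_i$ are linearly independent and span a dense subspace of $\cK_0$. Moreover,
\[
\ip{v_i}{v_j}_\cH=A_{ij},\qquad\ip{v_i}{\Sigma v_j}_\cH=B_{ij},\qquad\ip{v_i}{\Sigma\theta}_\cH=c_i .
\]
In particular $A$ and $B$ are positive definite, and ${\sf G}_k$ is well defined.
\end{lemma}

\begin{proof}
By Lemma \ref{qlem}, the map $h\mapsto h(S)\hth$ identifies $\cK_0$ with $L^2(\ts q\de\rho)$. This measure has compact, infinite support, and $h_1$ is bounded above and below on it. This gives the first claim.

Lemma \ref{qlem} also shows that $\Pi h(S)\hth=(hq)(S)\theta$. Since $h_iq=u^i$, we get $\Pi v_i=S^i\theta$. For admissible $h$ it follows that
\begin{equation}\label{perp}
\ip{v_i-\Pi v_i}{h(S)(v_j-\Pi v_j)}_\cH=\int h\,\ts\,(h_ih_jq-u^{i+j})\de\rho=\frac\tau\psi\int h\,u^{i+j-1}\de\rho .
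\end{equation}
The case $h=1$ gives $A_{ij}$.

Now let $v,v'\in\cK$ and $\Phi=\varphi(\Sigma)$. For $v''\in\Theta$, Lemma \ref{key} and the $\cG$-measurability of $v$ give $\ip{v}{\Phi v''}_\cH=\ip{\Pi v}{\Phi v''}_\cH$. Taking $v=v_i$, $v''=\theta$ and $\Phi=\Sigma$ gives $c_i$. Applying Lemma \ref{key} to $v'$, and then the identity just obtained, we get
\begin{equation}\label{split}
\ip{v}{\Phi v'}_\cH=\ip{\Pi v}{\Phi\Pi v'}_\cH+\ip{v-\Pi v}{\tphi(S)(v'-\Pi v')}_\cH .
\end{equation}
Together with \eqref{perp} and \eqref{tilde}, this gives $B_{ij}$.
\end{proof}

\subsection{The predictive law of a test example}\label{step3}

Let $(x,y)$ be a test pair, and let $\pi(x,y)$ be its density given $\cD$. This mixture of Gaussian densities is smooth and positive. For $a=(v,a_0)\in\cK\oplus\R$ put
\[
\ell_a=\ip{v}{x}+a_0y,\qquad \xi_a=-\ip{a}{\nabla\log\pi(x,y)} .
\]
Then $\E[\ell_a\ell_{a'}]\to\ip{a}{\cC a'}$, where $\cC$ is the self-adjoint operator on $\cK\oplus\R$ given by
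\[
\cC(v,a_0)=\big(\cS v+a_0\chi,\ \ip{\chi}{v}_\cH+\sigma_y^2a_0\big).
\]
Its quadratic form is $\ip{v+a_0\theta}{\Sigma(v+a_0\theta)}_\cH+\sigma^2a_0^2$. So $\cC$ is bounded and has a bounded inverse. It leaves $\cK_0\oplus\R$ invariant.

\begin{lemma}\label{score}
For every $a\in\cK\oplus\R$, we have $\xi_a\simeq\ell_{\cC^{-1}a}$.
\end{lemma}

\begin{proof}
Let $\cD^+$ be the data with the test pair added. Differentiating under the mixture gives
\begin{equation}\label{xi}
\xi_a=\E\Big[\ip{x}{Mv}+\sigma^{-2}\big(a_0-\ip{\theta}{v}\big)\big(y-\ip{\theta}{x}\big)\;\Big|\;\cD^+\Big].
\end{equation}
This is continuous in $a$. So we may assume that $v=P(S,T)b$ for a noncommutative polynomial $P$. Let $\mathcal L=\{\ell_{a'}:a'\in\cK\oplus\R\}$, taken modulo $\simeq$. It is closed because $\cC$ is bounded below. We first show that $\xi_a\in\mathcal L$.

Put $S^+=S+xx^T/N$, $T^+=T+xx^T/n$, $b^+=b+yx/n$ and $v^+=P(S^+,T^+)b^+$. We claim that
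\begin{equation}\label{cavity}
\ip{x}{\Phi(v^+-v)}\in\mathcal L\qquad\text{for }\Phi\in\{I,M\}.
\end{equation}
Expand $v^+$. Up to a convergent constant, each resulting term of \eqref{cavity} is a product of quadratic forms $\ip{x}{Wx}/p$, with $W$ a word, and one last factor. The last factor is $y$, or it is $\ip{x}{W'b}$ with $W'$ a word in $S,T$. Given $\Sigma$, the vector $x$ is Gaussian and independent of $X$. So each quadratic form converges to the constant $\ntr(\Sigma W)$ in every $L^r$. This proves \eqref{cavity}.

Now let $\bar v$ be either $\E[Mv^+|\cD^+]$ or $\E[\theta|\cD^+]$. Lemma \ref{means} applies to the enlarged sample, since changing the denominators $n,N$ to $n+1,N+1$ does not affect $\simeq$. So for every $\eta>0$ there is a polynomial $P'$ such that
\[
d=\bar v-P'(S^+,T^+)b^+
\]
has seminorm at most $\eta$. The vector $d$ is a symmetric function of the $n+1$ labeled examples. By exchangeability,
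\[
\E\ip{x}{d}^2=\frac{n}{n+1}\,\E\ip{d}{T^+d}\le C\eta^2+o(1).
\]
By \eqref{cavity} with $\Phi=I$, we have $\ip{x}{P'(S^+,T^+)b^+}\in\mathcal L$. Letting $\eta\to0$ gives $\ip{x}{\bar v}\in\mathcal L$.

Thus $\E[\ip{\theta}{x}|\cD^+]$ and $\E[\ip{x}{Mv^+}|\cD^+]$ lie in $\mathcal L$. Elements of $\mathcal L$ are $\cD^+$-measurable, so \eqref{cavity} with $\Phi=M$ lets us replace $v^+$ by $v$. Finally, $\ip{\theta}{v}$ converges to a constant in every $L^r$. Hence \eqref{xi} gives $\xi_a\simeq\ell_{a'}$ for some $a'$.

Integration by parts gives $\E[\xi_a\ell_{a''}|\cD]=\ip{a}{a''}$ for every $a''\in\cK\oplus\R$. In the limit this reads $\ip{\cC a'}{a''}=\ip{a}{a''}$. So $a'=\cC^{-1}a$.
\end{proof}

\begin{propo}\label{suff}
For every $\omega>0$ there are integers $l\le k$, a matrix $L\in\R^{l\times k}$ with $LAL^T=I$, and orthonormal $\cD$-measurable vectors $o_1,\dots,o_l\in\R^p$ with the following property. Let $\zeta=(\ip{o_1}{x},\dots,\ip{o_l}{x},y)$, and let $x^\perp$ be the part of $x$ orthogonal to the $o_i$. Let $\nu$ be the law of $(Lz,y)$ in ${\sf G}_k$. Then
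\[
\limsup_{p\to\infty}\ \E\,\big\|{\rm Law}(\zeta,x^\perp\,|\,\cD)-\nu\otimes{\rm Law}(x^\perp\,|\,\cD)\big\|_{\rm TV}\le\omega .
\]
\end{propo}

\begin{proof}
We first find an almost invariant subspace, as in the proof of the Weyl--von Neumann theorem. Cover the spectrum of $\cC$ by $O(1/\eta)$ disjoint intervals $I$ of length $\eta$. Let $E$ be the span of the vectors $\mathbf 1_I(\cC)(0,1)$. The nonzero ones, after normalization, form an orthonormal basis of $E$. Each is an eigenvector of $\cC$ up to an error of norm at most $\eta$. Writing $P_E$ for the projection onto $E$, we get
\begin{equation}\label{HS}
\|(I-P_E)\,\cC P_E\|_{\rm HS}^2\le C\eta .
\end{equation}
The space $E$ contains $(0,1)$ and lies in $\cK_0\oplus\R$. So $E=E_0\oplus\R$ with $E_0\subset\cK_0$. By Lemma \ref{gram}, a small perturbation moves $E_0$ into ${\rm span}(v_1,\dots,v_k)$ for some $k$, while keeping \eqref{HS} with a larger $C$.

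Take an orthonormal basis $o_i=\sum_jL_{ij}v_j$ of $E_0$. Then $LAL^T=I$. By Gram--Schmidt, we may choose representatives of the $o_i$ that are exactly orthonormal in $\R^p$. Let $a_1,\dots,a_{l+1}$ be the corresponding basis of $E$, ending with $(0,1)$. In this basis the compression $\cC_E$ of $\cC$ to $E$ is the covariance matrix of $\nu$. For $a\in E$,
\[
\cC^{-1}a-\cC_E^{-1}a=-\cC^{-1}(I-P_E)\,\cC P_E\,\cC_E^{-1}a .
\]
So $\sum_i\|\cC^{-1}a_i-\cC_E^{-1}a_i\|^2\le C\eta$, with $C$ independent of $l$.

The variables $-\xi_{a_i}$ are the partial derivatives of the log-density of $\zeta$ given $(x^\perp,\cD)$. Lemma \ref{score} therefore gives
\[
\limsup_{p\to\infty}\E\,\big|\nabla_\zeta\log\pi+\cC_E^{-1}\zeta\big|^2\le C\eta .
\]
The Gaussian log-Sobolev inequality \cite{Gro75} bounds the relative entropy of a law with respect to $\nu$ by $\|\cC_E\|/2$ times its relative Fisher information. Apply it to the law of $\zeta$ given $(x^\perp,\cD)$. The expected relative entropy is at most $C\eta+o(1)$. Pinsker's inequality completes the proof, once $\eta$ is small enough.
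\end{proof}

\subsection{Proofs for fundamental tradeoffs}\label{lowerpf}

We prove the lower bounds in Theorem \ref{main}. By conditioning on its internal randomness, we may take the learner to be deterministic. Then $\E J_\lambda(\widehat f)$ is the expected loss of $\widehat f$ under the predictive law.

Fix $\omega>0$ and take the objects of Proposition \ref{suff}. Restrict the attack to the span of $o_1,\dots,o_l$, and clip both $y$ and $\widehat f$ to $[-H,H]$. These changes can only lower the loss, and the new loss is at most $4(1+\lambda)H^2$. So replacing the predictive law by the product law changes its mean by at most $4(1+\lambda)H^2(\omega+o(1))$, uniformly over learners.

Under the product law, freeze $(\cD,x^\perp)$. The clipped predictor becomes a function of $Lz$, attacked over a Euclidean ball of radius $\eps$. The matrix $LA^{1/2}$ has orthonormal rows, so this ball is the image under $L$ of the attack set in \eqref{Fk}. We thus have a predictor for ${\sf G}_k$, and its risk is at least $F(\lambda)$. Let $y^H$ be the clipped label. By Minkowski's inequality, its risk against $y^H$ is at least
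\[
\Big(\sqrt{F(\lambda)}-\sqrt{1+\lambda}\,\|y-y^H\|_{L^2}\Big)_+^2,\qquad y\sim\normal(0,\sigma_y^2).
\]
Letting $p\to\infty$, then $\omega\to0$, then $H\to\infty$ proves the first lower bound.

For a linear learner with output $\beta$, put $r=y-\ip{\beta}{x}$ and $\beta'=(\ip{o_i}{\beta})_{i\le l}$. The loss is at least the bounded quantity
\[
\min\big\{H,\ \lambda r^2+(|r|+\eps|\beta'|)^2\big\},
\]
so we may again pass to the product law. There, given $(\cD,x^\perp)$, the variable $r$ is a shifted Gaussian. Deleting the shift makes $|r|$ stochastically smaller. What remains is the truncated loss of a linear predictor for ${\sf G}_k$. Its mean depends only on two numbers, the standard deviation of $r$ and $\eps|\beta'|$, and is nondecreasing in both. As $H\to\infty$ it converges to the untruncated mean, uniformly on bounded sets, and the untruncated mean tends to infinity with either number. Hence it is at least $\Flin(\lambda)-o_H(1)$, uniformly in $k$ and $\beta$. The same order of limits proves the second lower bound. \qed

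\subsection{Proofs for the algorithm}\label{algpf}

\begin{lemma}\label{smooth}
In a centered Gaussian model of the form \eqref{Fk} with $B$ nonsingular, the infimum may be taken over bounded Lipschitz $g$.
\end{lemma}

\begin{proof}
Clipping $g$ at level $H$ raises the square root of its risk by at most $\sqrt{1+\lambda}\,\|y-y^H\|_{L^2}$. So we may assume that $g$ is bounded. Let $(z',y')$ be an independent copy of $(z,y)$, and let $0<\alpha<1$. The function
\[
g_\alpha(z)=\alpha^{-1}\E_{z'}\,g\big(\alpha z+\sqrt{1-\alpha^2}\,z'\big)
\]
is bounded and Lipschitz. The pair $(z'',y'')=\alpha(z,y)+\sqrt{1-\alpha^2}\,(z',y')$ has the law of $(z,y)$, and for every vector $d$,
\[
y-g_\alpha(z+d)=\alpha^{-1}\,\E\big[y''-g(z''+\alpha d)\,\big|\,z,y\big].
\]
If $d$ is an allowed attack, then so is $\alpha d$. By Jensen's inequality, the risk of $g_\alpha$ is at most $\alpha^{-2}$ times that of $g$. Let $\alpha\to1$.
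\end{proof}

\begin{proof}[Proof of Theorem \ref{alg} and of the upper bounds in Theorem \ref{main}]
Removing $o(p)$ examples does not change $\delta$ or $\psi$. Fix $\eta>0$. Choose $j$ and a bounded Lipschitz $g$ whose risk in ${\sf G}_j$ is below $F(\lambda)+\eta$.

For $\cD$-measurable vectors $v_1',\dots,v_j'$, consider $f(x)=g(\ip{v_1'}{x},\dots,\ip{v_j'}{x})$. Its true risk $J_\lambda(f)$ is the objective in \eqref{Fk}, with $A$, $B$, $c$ and $\sigma_y^2$ replaced by
\[
\ip{v_i'}{v_l'},\qquad\ip{v_i'}{\Sigma v_l'},\qquad\ip{v_i'}{\Sigma\theta},\qquad\sigma^2+\ip{\theta}{\Sigma\theta}.
\]
It is a continuous function of these quantities, and is at most $C(1+|\theta|^2)$. Take $v_i'=P_i(S,T)b$, with polynomials $P_i$ chosen so that $v_i'$ is close to $v_i$ in $\cK$. Lemma \ref{gram} then gives $\lim\E J_\lambda(f)<F(\lambda)+2\eta$. For all large $k$, this $f$ belongs to the class searched in stage (ii).

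Fix such a $k$, and condition on everything except the examples set aside. Outside an event of vanishing probability, the features and the label form a Gaussian vector of fixed dimension and bounded covariance, and the attack moves the features by a bounded amount. All losses are at most $C(k^2+y^2)$. By the Arzel\`a--Ascoli theorem, on any ball and at any accuracy the functions $g$ have a finite uniform net that does not depend on $p$. Applying Chebyshev's inequality to the net shows that
\[
\E\,\sup_g\,|\text{empirical risk}-\text{true risk}|\to0 .
\]
Hence $\limsup_p\E J_\lambda(\widehat f_k)\le F(\lambda)+2\eta+1/k$. The net also justifies the finite search mentioned in Section \ref{sec32}. With Section \ref{lowerpf}, this proves Theorem \ref{alg} and the first half of Theorem \ref{main}. For the second half, use the learner $f$ above with a near-optimal linear $g$. Its risk is again continuous in the same quantities and has bounded moments.
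\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{corpf}

For a linear predictor, the worst attack adds $\eps|\beta|$ to the absolute value of a Gaussian residual \cite[Lemma 3.1]{JSH20}. By Lemma \ref{gram}, for any $s$,
\begin{equation}\label{Flin}
\Flin(\lambda)=\inf_{\beta\in\cK_0}\Big\{(1+\lambda){\sf R}(\beta)+\eps^2\|\beta\|_\cH^2+2\eps\|\beta\|_\cH\sqrt{(2/\pi){\sf R}(\beta)}\Big\},
\end{equation}
where ${\sf R}(\beta)=\sigma_y^2-2\ip{\beta}{\chi}_\cH+\ip{\beta}{\cS\beta}_\cH$. The objective is nondecreasing in the two strictly convex quadratics ${\sf R}(\beta)$ and $\|\beta\|_\cH^2$. So the infimum is attained on their Pareto curve $\beta_\gamma=(\cS+\gamma)^{-1}\chi$, $\gamma\in[0,\infty]$.

(a) Let $s\equiv V^2$. By \eqref{split} and Lemma \ref{qlem},
\begin{equation}\label{isoform}
\ip{h(S)\hth}{\varphi(\Sigma)h'(S)\hth}_\cH=V^2\int hh'\,\tphi\,q\de\rho .
\end{equation}
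So $\cS$ acts on $\cK_0$ as $\tl(S)$. Also $c_i=V^2\int u^i\,\tl\de\rho=\ip{v_i}{\tl(S)\hth}_\cH$, so $\chi=\tl(S)\hth$. Substituting gives ${\sf R}(\beta_\gamma)={\sf R}_\gamma$ and $\|\beta_\gamma\|_\cH^2={\sf L}_\gamma$.

(b) For constant $s$, we have $\E[\theta|\Sigma,\cD]=\hth$, and this is the ridge estimator on the labeled data. By \eqref{isoform}, ${\sf R}_0=\sigma_y^2-\ip{\hth}{\Sigma\hth}_\cH$, which does not involve the unlabeled data. If $\Sigma$ is known, the minimizer of $\E[\SR+\gamma|\beta|^2]$ is $(\Sigma+\gamma I)^{-1}\Sigma\hth$. Its limiting value is
\[
\sigma_y^2-\ip{\hth}{\varphi(\Sigma)\hth}_\cH=\sigma_y^2-V^2\int\tphi\,q\de\rho .
\]
On the other hand, ${\sf R}_\gamma+\gamma{\sf L}_\gamma=\sigma_y^2-V^2\int\varphi(\tl\,)\,q\de\rho$. This gives the stated gap.

By \eqref{LP}, $\tphi(u)$ is the mean of $\varphi$ under a law that is equivalent to $\mu$ and has mean $\tl(u)$. Since $\varphi$ is strictly convex, the gap is positive unless $\mu$ is a point mass. Since $\varphi''$ is bounded, the gap is at most a constant times the average variance of this law. That average is at most $\ntr((S-\Sigma)^2)=(\int t\de\mu)^2/\psi$.

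(c) Here $B=A$. After whitening, ${\sf G}_k$ has independent standard normal features and a Euclidean attack. The label depends on one coordinate, with squared coefficient $c^TA^{-1}c$. Freezing the other coordinates shows that they do not help. As $k\to\infty$, the coefficient $c^TA^{-1}c$ increases to $\|\hth\|_\cH^2=V^2-e$. Here $e$ is the limiting squared error of the Bayes ridge estimator, which solves the stated equation \cite{Dic16}. By Minkowski's inequality, the optimal value is continuous in this coefficient. \qed

\subsection{Proofs of Propositions \ref{nonlin} and \ref{subopt}}\label{proppf}

\begin{proof}[Proof of Proposition \ref{nonlin}]
Let $\beta$ attain \eqref{Flin}. If $\beta\ne0$, use the single feature $\ip{\beta}{x}$. Otherwise use $\ip{\chi}{x}$, noting that $\chi\neq0$ because $c_1=\int t^2s\de\mu>0$. After normalization, the limiting model has $z\sim\normal(0,1)$, a label $y=a_0z+\varsigma w$ with $\varsigma>0$, and an attack radius $\eps'>0$. The optimal linear predictor is $az$ for some $a\ge0$.

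We have $a<a_0$. This is clear when $\beta=0$. When $\beta\ne0$ and $a\ge a_0$, decreasing $a$ would lower the objective in \eqref{Flin} to first order.

Consider $g_t(z)=az+t\,\mathbf 1\{z>H\}$ for small $t>0$. Put $r=y-az$. The worst absolute error of $g_0$ is $D=|r|+a\eps'$. The worst absolute error of $g_t$ equals $D-t$ if $z>H+\eps'$ and $r\ge t$. It is at most $D$ if $r\ge t$ or $z\le H-\eps'$. It is at most $D+t$ in all cases. Hence
\[
\limsup_{t\downarrow0}\frac{\AR(g_t)-\AR(g_0)}{2t}\le-\E[D;\ z>H+\eps',\ r>0]+\E[D;\ z>H-\eps',\ r\le0].
\]
Given $z$, the residual $r$ is Gaussian with mean $(a_0-a)z$. So as $H\to\infty$, the first expectation is $\exp(-H^2/2+O(H))$. The second is at most $\exp(-(1+c')H^2/2+O(H))$ for some $c'>0$. The right side is therefore negative for large $H$. The derivative of $\SR(g_t)$ at $t=0$ is $-2\E[r;z>H]$, which is also negative.

So some $g_t$ has risk below $\Flin(\lambda)$. By Lemma \ref{smooth}, so does some bounded Lipschitz $g$. Applying this $g$ to the chosen feature defines a learner with that limiting risk, as in Section \ref{algpf}. Theorem \ref{main} gives $F(\lambda)<\Flin(\lambda)$.
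\end{proof}

\begin{proof}[Proof of Proposition \ref{subopt}]
Write $\beta=\beta^{\eps_0}$. Suppose that its expected risk tends to $\Flin(\lambda)$ along a subsequence, and pass to that subsequence. By Section \ref{corpf}, the learner $\alpha\hth$ also attains $\Flin(\lambda)$, for some constant $\alpha\in(0,1]$. With $c_0=\sqrt{2/\pi}$ and $\SR=\sigma^2+|\beta-\theta|^2$, the risk of a linear predictor is
\[
c_0\big(\sqrt{\SR}+\eps|\beta|\big)^2+(1-c_0)\,\eps^2|\beta|^2+(1+\lambda-c_0)\,\SR .
\]
This is strongly convex in $\beta$. Applying Theorem \ref{main} to the average of the two learners gives $\E|\beta-\alpha\hth|^2\to0$. In particular, $|\beta|$ tends in probability to a positive constant.

Let $r,r^\circ\in\R^n$ be the training residuals of $\beta$ and of $\alpha\hth$. The objective in \eqref{AT} equals $\frac1{2n}\sum_i(|r_i|+\eps_0|\beta|)^2$. Its optimality condition is
\begin{equation}\label{KKT}
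\frac1nX_L^T\big(r+\eps_0|\beta|\,\varsigma\big)=\eps_0\Big(\frac{\|r\|_1}{n}+\eps_0|\beta|\Big)\frac{\beta}{|\beta|},\qquad\text{with }\varsigma_i\in\partial|r_i| .
\end{equation}
Condition on $X_L$, with $\|T\|\le C_1$. Since $\hth$ is a ridge estimator, $r^\circ$ is an invertible linear function of the training labels. It is centered Gaussian. Its covariance is a function of $X_LX_L^T$, with spectrum bounded above and below.

We have $|r-r^\circ|^2/n\to0$ in probability, and the entries of $r^\circ$ have bounded densities. So $|\varsigma-{\rm sign}(r^\circ)|^2/n\to0$ in probability. Also $\|r\|_1/n$ concentrates around the conditional mean of $\|r^\circ\|_1/n$. Thus \eqref{KKT} says that $X_L^T{\rm sign}(r^\circ)/n$ is a linear function of $r^\circ$, with coefficients determined by $X_L$, up to an error that vanishes in probability. Both sides have bounded moments, so the error also vanishes in $L^2$.

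Let $K$ be the correlation matrix of $r^\circ$. The sign function has a nonzero third Hermite coefficient. So the component of $X_L^T{\rm sign}(r^\circ)/n$ in the third Gaussian chaos has squared norm equal to a positive constant times
\[
n^{-2}\tr\big(X_LX_L^T\,K^{\circ3}\big),
\]
where $K^{\circ3}$ is the entrywise cube. The covariance of $r^\circ$ has Haar distributed eigenvectors. Hence the off-diagonal entries of $K$ are $O(\sqrt{\log n/n})$ with high probability, and $\|K^{\circ3}-I\|\to0$. The displayed quantity therefore tends to $1/\delta>0$. The third chaos is orthogonal to all linear functions of $r^\circ$, which is a contradiction.
\end{proof}

\end{document}
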